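# Integrated depth for functional data: an axiomatic characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated depths are known to be invariant under translations, pointwise rescalings and measure-preserving rearrangements of the domain. The common ones are also weakly continuous at every regular distribution, that is, one for which almost all marginals give zero mass to hyperplanes. We prove a converse that assumes nothing about the form of the depth. On regular distributions, any depth with these properties is a limit of integrated depths of increasing order, uniformly on bounded sets of functions and compact sets of distributions. If it is also determined by its values on the two halves of the domain, it is an increasing function of an ordinary integrated depth. Under the same invariances, weak continuity at the Wiener measure alone rules out quasi-concavity, vanishing at infinity and invariance under time warping, unless the depth is constant at that measure. Consistent estimability from noisy discrete data has the same consequence at a generic regular distribution with a fixed initial value.

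**Mathematics Subject Classification.** 62R10, 62G20, 62G35.

**Keywords and phrases.** Functional data, integrated depth, invariance, occupation measure, qualitative robustness.

## 1. Introduction

A depth measures how central a curve is with respect to a distribution of curves. Many functional depths are built from pointwise quantities in one of two ways:

- by integrating over the domain, as in [3, 6] and in the modified band depth of [13];
- by taking an infimum over the domain, as in [14] and in the band depth of [13].

Nagy, Gijbels, Omelka and Hlubinka [17] developed the theory of the first family, whose members have the form
$$\int_0^1 D(x(t);P_t)\,dt \tag{1.1}$$
for a finite-dimensional depth $D$. They established invariance under translations, function-scale changes and measure-preserving rearrangements, together with weak continuity and universal consistency. Their examples show that three other desirable properties fail: quasi-concavity, vanishing at infinity, and invariance under all rearrangements.

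This leaves two questions. Is integration the only way to obtain the properties that hold? Could a different construction keep them and gain one of the three that fail?

The literature mostly examines depths one at a time. Degeneracy or inconsistency of particular non-integrated depths was shown in [2, 7, 11], and lists of axioms are checked against existing proposals in [8, 14, 19]. The closest result of a converse type that we know is due to Nagy, Mrkvička and Elías [18], who show that a depth whose central regions are bands has infimal form.

We answer both questions for arbitrary maps $(x,P)\mapsto FD(x;P)\in[0,1]$. Call such a map *invariant* if it is unchanged by translations, positive pointwise rescalings and measure-preserving rearrangements. Our results are as follows.

1. On regular distributions, the invariant depths that are weakly continuous (uniformly on bounded sets of functions) are exactly the limits of integrated depths of increasing order. The convergence is uniform on bounded sets of functions and compact sets of distributions, and the integrands are explicit (Theorem 4.1).
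2. Among these depths, those determined by their values on the two halves of the domain are exactly the continuous, strictly increasing functions of (1.1) (Theorem 4.3).
3. Suppose that an invariant depth is weakly continuous, uniformly over all functions, at one regular distribution with a fixed initial value, such as the Wiener measure. At that distribution it is a uniform limit, on bounded sets, of polynomials in integrals. It has none of the three missing properties unless it is constant there (Theorems 3.4 and 5.1).
4. Item 3 applies at a generic distribution of this kind if the depth can be estimated consistently, uniformly over all functions, from noisy discrete observations at every such distribution (Theorem 6.1).

We also obtain a counterpart for the second family. Translation invariance, invariance under all rearrangements and weak continuity lead to polynomials in infima (Theorem 3.5).

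The main idea is the following. Scale invariance lets us shrink any stretch of data until it fits, unnoticed, next to a time at which all curves coincide. Rearrangement invariance lets us exchange this hidden stretch with any other part of the domain of small measure. The depth can therefore see only how much time a curve spends where.

Section 2 fixes the setting, and Section 3 makes this argument precise. Section 4 contains the characterizations, Section 5 treats the missing properties, and Section 6 deals with consistency. A measure-theoretic lemma is proved in Appendix A.

## 2. Functional depths and integrated depths

### 2.1. Notation

Let $\mathcal C$ be the space of continuous functions $[0,1]\to\mathbb R^K$ with norm $\|x\|=\sup_t|x(t)|$, and let $\lambda$ be the Lebesgue measure on $[0,1]$. The law of a random function $X$ is $P_X$. For $X\sim P$, the law of $X(t)$ is $P_t$. For $\mathbf t\in[0,1]^J$ we write $x(\mathbf t)=(x(t_1),\dots,x(t_J))$, and $P_{\mathbf t}$ for the law of $X(\mathbf t)$.

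Spaces of probability measures carry the weak topology, and $\pi$ is the Prokhorov metric. Random elements are defined on a fixed atomless standard probability space.

**Definition 2.1.** A distribution on $\mathbb R^K$ is *smooth* if every hyperplane has mass zero. A distribution $P$ on $\mathcal C$ is *regular* if the set $G_P=\{t:P_t\text{ is smooth}\}$ has measure one. We write $\mathcal R$ for the class of regular distributions, and $\mathcal R_0$ for the subclass in which $X(0)$ is almost surely constant.

Brownian motion, fractional Brownian motion and the Brownian bridge belong to $\mathcal R_0$.

### 2.2. Desirable properties

A *depth* on a class $\mathcal D$ of distributions is any map $FD\colon\mathcal C\times\mathcal D\to[0,1]$. Measurability is not assumed. Our labels follow [17, Sect. 4]. Each identity below is required only when the transformed functions are continuous and both distributions lie in $\mathcal D$.

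- **(DF1A)** $FD(x+b;P_{X+b})=FD(x;P_X)$ for $b\in\mathcal C$.
- **(DF1B)** $FD(ax;P_{aX})=FD(x;P_X)$ for functions $a$ whose values are non-singular matrices.
- **(DF1C)** $FD(x\circ\rho;P_{X\circ\rho})=FD(x;P_X)$ for bijections $\rho$ of $[0,1]$.
- **(DF1D)** The same holds for bijections that preserve $\lambda$.
- **(DF3)** at $P$: the sets $\{x:FD(x;P)\ge c\}$ are convex.
- **(DF4)** at $P$: $FD(x;P)\to0$ as $\|x\|\to\infty$.
- **(DF6)** at $P$: $\sup_{x\in\mathcal C}|FD(x;P_\nu)-FD(x;P)|\to0$ whenever $P_\nu\to P$ in $\mathcal D$.

We also use two weaker conditions.

- **(DF1S)** Property (DF1B) holds for continuous scalar functions $a>0$.
- **(DF6b)** at $P$: property (DF6) holds with the supremum over $\|x\|\le R$, for each $R<\infty$.

A depth is *invariant* if it satisfies (DF1A), (DF1S) and (DF1D). The integrated halfspace and simplicial depths are invariant and satisfy (DF6) at every $P\in\mathcal R$; see Theorems 4.1, 4.15 and A.3 and Remark A.5 of [17].

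### 2.3. Integrated depths of higher order

Integrals over several time points were introduced as depths in [16]. Let $\mathcal Q_J$ consist of the distributions on $(\mathbb R^K)^J$ whose $J$ block marginals are smooth.

**Definition 2.2.** An *integrand of order $J$* is a continuous function $D\colon(\mathbb R^K)^J\times\mathcal Q_J\to[0,1]$ that is unchanged when a map $(u_j)_j\mapsto(c_ju_j+b_j)_j$, with $c_j>0$ and $b_j\in\mathbb R^K$, is applied to both arguments. The associated *integrated depth* is
$$I_D(x;P)=\int_{[0,1]^J}D(x(\mathbf t);P_{\mathbf t})\,d\mathbf t,\qquad P\in\mathcal R .$$

The function under the integral is continuous on $G_P^J$, so $I_D$ is well defined. For $J=1$ we recover (1.1).

**Lemma 2.3.** *Each $I_D$ is invariant and satisfies (DF6b) at every $P\in\mathcal R$.*

*Proof.* Invariance is immediate. Let $P_\nu\to P$ in $\mathcal R$. For almost every $\mathbf t$ we have $P_{\nu,\mathbf t}\to P_{\mathbf t}$ within $\mathcal Q_J$. Joint continuity then gives $D(u;P_{\nu,\mathbf t})\to D(u;P_{\mathbf t})$ uniformly over bounded $u$. Dominated convergence finishes the proof. □

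## 3. Depths that are weakly continuous at one distribution

### 3.1. Occupation measures

Fix $X\sim P\in\mathcal R$. We treat two settings at once.

- **Setting (a).** $P\in\mathcal R_0$, $FD$ is an invariant depth on $\mathcal R_0$, and $w\equiv1$. After a constant translation we may assume $X(0)=0$.
- **Setting (b).** $FD$ is an invariant depth on $\mathcal R$, and $w(t)=t$.

In both settings $w(0)X(0)=0$. In this subsection we fix $R\in(0,\infty]$ and assume that, within the domain of $FD$,
$$\sup_{\|x\|\le R}|FD(x;P')-FD(x;P_{wX})|\to0\quad\text{as }P'\to P_{wX}. \tag{3.1}$$

Let $\Gamma_P$ be the set of continuous curves $\gamma=(s,u)\colon[0,1]\to[0,1]\times\mathbb R^K$ with $s(0)=0$ and $s(t)\in G_P$ for almost all $t$. Put
$$\Phi(\gamma)=FD(u;P_{X\circ s}).$$
For continuous $a>0$ and $b\in\mathcal C$, the law of $a\,(X\circ s)+b$ lies in the domain of $FD$.

The *occupation measure* $m_\gamma$ is the image of $\lambda$ under $\gamma$. For the graph $\gamma_x(t)=(t,x(t))$ we write $m_x$. Note that $\Phi(\gamma_x)=FD(x;P)$.

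The first lemma shows that $\Phi$ nearly ignores a short initial interval.

**Lemma 3.1.** *For each $\varepsilon>0$ there is $\delta\in(0,1/2)$ with the following property. If $\gamma=(s,u)$ and $\gamma'=(s',u')$ belong to $\Gamma_P$ and*
$$|s(t)-t|\le\delta,\quad|s'(t)-t|\le\delta,\quad|u(t)-u'(t)|\le\delta,\quad|u(t)|\le R\qquad\text{for }t\in[\delta,1],$$
*then $|\Phi(\gamma)-\Phi(\gamma')|\le\varepsilon$. In setting (b), if (3.1) holds for all $P$ in a compact subset of $\mathcal R$, one $\delta$ serves for the whole subset.*

*Proof.* Let $\chi$ equal $0$ on $[0,\delta]$ and $1$ on $[2\delta,1]$, and be linear in between. Put $y=\chi wu$, so that $\|y\|\le R$. For $\theta>0$, properties (DF1S) and (DF1A) give
$$\Phi(\gamma')=FD(y;P_{Z_\theta}),\qquad Z_\theta=(\chi w+\theta)(X\circ s'-u')+y .$$
As $\theta\to0$, the paths of $Z_\theta$ converge uniformly to those of $Z_0=\chi w\,(X\circ s'+u-u')$. Moreover,
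$$\|Z_0-wX\|\le\Delta_\delta:=\sup_{t\le2\delta}|w(t)X(t)|+\sup_{|t-t'|\le\delta}|X(t)-X(t')|+\delta .$$
The variable $\Delta_\delta$ does not depend on the curves, and it tends to zero almost surely as $\delta\to0$.

Choose $\kappa>0$ so that the supremum in (3.1) is at most $\varepsilon/2$ whenever $\pi(P',P_{wX})\le2\kappa$. Then choose $\delta$ with $\mathsf P(\Delta_\delta>\kappa)\le\kappa$. Taking $\theta$ small gives $|\Phi(\gamma')-FD(y;P_{wX})|\le\varepsilon/2$. The same argument applies with $\gamma$ in place of $\gamma'$ and the same $y$.

When $P$ ranges over a compact set, so does $P_{wX}$, and $\kappa$ can be chosen uniformly. By tightness, the same is true of $\delta$. □

The second lemma produces exact rearrangements. Its proof is in Appendix A.

**Lemma 3.2.** *For each $n\in\mathbb N$ there is a continuous $\lambda$-preserving map $r\colon[0,1]\to[0,1]$ with $r(0)=0$ and $|r(t)-t|\le1/n$ such that the following holds for all continuous $\zeta,\zeta'\colon[0,1]\to\mathbb R^d$.*

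*(i) If $\zeta$ and $\zeta'$ have the same range, then $\zeta\circ r=\zeta'\circ r\circ\rho$ for a bijection $\rho$ of $[0,1]$.*

*(ii) If they have the same occupation measure, then such a bijection exists and can be chosen to preserve $\lambda$.*

**Proposition 3.3.** *For each $\varepsilon>0$ there is $\eta>0$ such that $|\Phi(\gamma)-\Phi(\gamma')|\le\varepsilon$ for all $\gamma,\gamma'\in\Gamma_P$ with*
$$\sup_t|s(t)-t|\le\eta,\quad\sup_t|s'(t)-t|\le\eta,\quad\|u\|,\|u'\|\le R,\quad\pi(m_\gamma,m_{\gamma'})\le\eta .$$
*The choice of $\eta$ is uniform over compact sets of distributions, as in Lemma 3.1.*

*Proof.* Take $\delta$ from Lemma 3.1 for $\varepsilon/2$, and put $\eta=\delta/20$. We change both curves slightly on $[\delta,1]$, and freely on $[0,\delta]$, until their occupation measures agree.

*Step 1: matching step functions.* Choose step functions $\sigma,\sigma''$ with values in $G_P\times\mathbb R^K$, uniformly within $\eta$ of $\gamma,\gamma'$ respectively. Then $\pi(m_\sigma,m_{\sigma''})\le3\eta$. By Strassen's theorem [5, Sect. 11.6], these finitely supported measures have a coupling under which pairs at distance more than $3\eta$ have mass at most $3\eta$.

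Subdivide the steps of $\sigma''$ according to this coupling. On each piece, replace the value by its partner if the two are within $3\eta$. The resulting step function $\sigma'$ is within $4\eta$ of $\gamma'$, and
$$\sum_z|m_\sigma(\{z\})-m_{\sigma'}(\{z\})|\le6\eta .$$

The first coordinates of $\sigma(t)$ and $\sigma'(t)$ are within $5\eta$ of $t$. For either function, the set of $t$ where this coordinate is at least $\delta$ therefore differs from $[\delta,1]$ by a set of measure at most $10\eta$. Hence
$$\sum_z\big|\lambda\{t\ge\delta:\sigma(t)=z\}-\lambda\{t\ge\delta:\sigma'(t)=z\}\big|\le26\eta. \tag{3.2}$$

*Step 2: restoring continuity.* Let $V$ be the finite set of values of $\sigma$ and $\sigma'$. An *item* is a point of $V$ or a segment joining two distinct points of $V$. A *walk* is a continuous curve made of finitely many rests at points of $V$ and passages along such segments, each passage having constant speed. The occupation measure of a walk is determined by the total time assigned to each item.

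Replace the jumps of $\sigma$ and $\sigma'$ in $(\delta,1)$ by sufficiently quick passages. This gives walks $\zeta,\zeta'$ on $[\delta,1]$ within $5\eta$ of $\gamma,\gamma'$. By (3.2), we can arrange that the times $p(e),p'(e)$ assigned to the items $e$ satisfy $\sum_e|p(e)-p'(e)|\le28\eta$. Thus
$$\sum_e\max\{p(e),p'(e)\}\le1-\delta+14\eta<1 .$$

*Step 3: balancing.* Choose $q(e)>\max\{p(e),p'(e)\}$ so that $q_0=1-\sum_eq(e)>0$, and fix $z_0\in V$. Extend $\zeta$ to $[0,\delta]$ as follows. It first moves linearly from the origin to $z_0$ in time $q_0$. It then follows a walk from $z_0$ to $\zeta(\delta)$ that uses every item $e$, for a total time $q(e)-p(e)$. These durations add up to $\delta$.

Extend $\zeta'$ in the same way, with the times $q(e)-p'(e)$. Now $m_\zeta=m_{\zeta'}$. Both curves lie in $\Gamma_P$, since on each piece the first coordinate is either a constant from $G_P$ or a non-constant linear function.

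*Step 4: rearranging.* Take $r$ from Lemma 3.2, with $n$ so large that $\zeta\circ r$ and $\zeta'\circ r$ are within $\eta$ of $\zeta$ and $\zeta'$. These curves lie in $\Gamma_P$. Lemma 3.2(ii) and (DF1D) give $\Phi(\zeta\circ r)=\Phi(\zeta'\circ r)$.

On $[\delta,1]$ the two curves are within $6\eta$ of $\gamma$ and $\gamma'$ respectively. Lemma 3.1 yields $|\Phi(\gamma)-\Phi(\zeta\circ r)|\le\varepsilon/2$ and $|\Phi(\gamma')-\Phi(\zeta'\circ r)|\le\varepsilon/2$. □

### 3.2. Representation by integrals

**Theorem 3.4.** *Let $X\sim P\in\mathcal R$, and assume one of the following:*

*(a) $P\in\mathcal R_0$, and $FD$ is an invariant depth on $\mathcal R_0$ satisfying (DF6) at $P$;*

*(b) $FD$ is an invariant depth on $\mathcal R$ satisfying (DF6) at the law of $t\mapsto tX(t)$.*

*Then the following hold.*

*(i) For each $\varepsilon>0$ there is $\eta>0$ such that $|FD(x;P)-FD(y;P)|\le\varepsilon$ for all $x,y\in\mathcal C$ with $\pi(m_x,m_y)\le\eta$. This applies in particular when $\lambda\{t:|x(t)-y(t)|>\eta\}\le\eta$.*

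*(ii) For each $\varepsilon>0$ and $R<\infty$ there are a polynomial $F$ and continuous functions $\psi_1,\dots,\psi_k$ such that*
$$\sup_{\|x\|\le R}\Big|FD(x;P)-F\Big(\int_0^1\psi_1(t,x(t))\,dt,\dots,\int_0^1\psi_k(t,x(t))\,dt\Big)\Big|\le\varepsilon .$$

*Proof.* Part (i) is Proposition 3.3 for graphs, with $R=\infty$. By (i), the map $m_x\mapsto FD(x;P)$ extends continuously to the closure of $\{m_x:\|x\|\le R\}$, which is compact. The functionals $m\mapsto\int\psi\,dm$ separate its points, so (ii) follows from the Stone–Weierstrass theorem. □

The content of (ii) lies in its uniformity over a whole ball of $\mathcal C$. Such a ball contains arbitrarily thin spikes and arbitrarily fast oscillations.

### 3.3. Representation by infima

If scale invariance is dropped and all rearrangements are allowed, the same method leads to the second family of depths.

**Theorem 3.5.** *Let $FD$ be a depth on all distributions on $\mathcal C$ that satisfies (DF1A), (DF1C), and (DF6) at some $P$. Then $FD(x;P)$ is a uniformly continuous function of the graph of $x$ in the Hausdorff metric. On each ball of $\mathcal C$ it is a uniform limit of polynomials in finitely many quantities $\inf_t\psi(t,x(t))$, with $\psi$ continuous.*

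*Proof.* Here $\Phi$ is defined for every continuous curve $\gamma=(s,u)$, and $\Phi(\gamma)=FD(x;P_{X\circ s+x-u})$ for any $x$. Given $\varepsilon>0$, property (DF6) therefore provides $\eta>0$, independent of $x$, such that $|\Phi(\gamma)-FD(x;P)|\le\varepsilon/2$ whenever $\gamma$ is uniformly within $7\eta$ of $\gamma_x$.

Suppose the graphs of $x$ and $y$ are within Hausdorff distance $\eta$. Take a partition of $[0,1]$ on whose intervals $\gamma_x$ and $\gamma_y$ oscillate by at most $\eta$. Let $V_x,V_y$ be their values at the partition points. Let $E$ be the union of all segments of length at most $2\eta$ with endpoints in $V_x\cup V_y$.

Every point of $V_y$ is within $2\eta$ of $V_x$. Each of these segments can therefore be covered by a round trip in $E$ that starts at a point of $V_x$ and stays within $4\eta$ of it. Insert these trips, at high speed, into the polygonal interpolant of $\gamma_x$. We obtain a curve $\zeta$ with range $E$ that is within $6\eta$ of $\gamma_x$. Construct $\zeta'$ from $\gamma_y$ in the same way.

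Lemma 3.2(i), with $n$ large, and (DF1C) now give $|FD(x;P)-FD(y;P)|\le\varepsilon$. For the last assertion, apply the Stone–Weierstrass theorem on the Hausdorff closure of the graphs of a ball, using the functionals $E\mapsto\min_E\psi$. □

## 4. Characterization of integrated depths

The approximations in Theorem 3.4 depend on $P$. When weak continuity holds throughout $\mathcal R$, a single formula covers all regular distributions.

### 4.1. Integrated depths of arbitrary order

For a translation invariant depth put $H(Y)=FD(0;P_Y)$, so that $FD(x;P_X)=H(X-x)$.

Given weights $\ell_1,\dots,\ell_J\ge0$ with sum one, split $[0,1]$ into consecutive intervals of these lengths. Let $\varphi_j(t)$ be the distance from $t$ to the complement, in $\mathbb R$, of the $j$th open interval. With equal weights, define
$$D_J(u;Q)=H\Big(\sum_{j=1}^J\varphi_j\,(U_j-u_j)\Big),\qquad(U_1,\dots,U_J)\sim Q\in\mathcal Q_J. \tag{4.1}$$

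**Theorem 4.1.** *For a depth $FD$ on $\mathcal R$, the following are equivalent.*

*(i) $FD$ is invariant and satisfies (DF6b) at every $P\in\mathcal R$.*

*(ii) $FD$ is the limit of a sequence of integrated depths, uniformly on $\{\|x\|\le R\}\times\mathcal K$ for each $R<\infty$ and each compact $\mathcal K\subset\mathcal R$.*

*Under (i), the functions (4.1) are integrands, and*
$$\lim_{J\to\infty}\ \sup_{\|x\|\le R,\ P\in\mathcal K}\ \int_{[0,1]^J}\big|D_J(x(\mathbf t);P_{\mathbf t})-FD(x;P)\big|\,d\mathbf t=0. \tag{4.2}$$

Thus every such depth can be recovered from finitely many random time points, without knowing their positions or their order. This is analogous to the testability of continuous graph parameters by sampling [1].

Let $\mathcal M$ be the convex set of finitely supported probability measures $\nu=\sum_j\ell_j\delta_{V_j}$ whose atoms $V_j$ are random vectors with smooth laws. The atoms are the random vectors themselves, so their joint law is specified.

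**Lemma 4.2.** *Assume (i) of Theorem 4.1.*

*(a) $H(aY)=H(Y)$ if $P_Y\in\mathcal R$ and $a$ is continuous and positive almost everywhere.*

*(b) The number $h(\nu)=H(\sum_j\varphi_jV_j)$ depends only on $\nu\in\mathcal M$. It is unchanged when the $V_j$ are multiplied by positive constants. For fixed $J$, it is continuous in the weights and in the joint law of $(V_1,\dots,V_J)$.*

*Proof.* By (DF6b), $H$ is continuous under convergence in distribution within $\mathcal R$. Hence $H(Y)=H((a+\theta)Y)\to H(aY)$ as $\theta\downarrow0$, which proves (a).

For (b), the process $\sum_j\varphi_jV_j$ vanishes at the endpoints of the intervals. The intervals can therefore be permuted, by (DF1D).

Splitting an interval, or rescaling the $V_j$, replaces a process $Y=\varphi S$ by $Y'=\varphi'S$. Here $S$ is the same step process, and $\varphi,\varphi'$ are continuous and positive almost everywhere. Since $\varphi'Y=\varphi Y'$, part (a) gives $H(Y)=H(Y')$.

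Finally, the $\varphi_j$ depend continuously on the weights in the supremum norm, also when a weight vanishes. This gives the continuity statement. □

*Proof of Theorem 4.1.* Assume (ii). The invariances of Lemma 2.3 pass to pointwise limits. Property (DF6b) passes to the limit because a convergent sequence of distributions, together with its limit, is compact.

Assume (i). By Lemma 4.2, $D_J$ is an integrand and is symmetric in its $J$ blocks. It remains to prove (4.2). Fix $\varepsilon$, $R$ and $\mathcal K$, and take $\eta$ from Proposition 3.3 in setting (b).

Let $P\in\mathcal K$, $\|x\|\le R$ and $J>2/\eta$. Let $t_1,\dots,t_J\in G_P$ be distinct, and suppose that
$$\pi(m_{\mathbf t},m_x)<\eta/4,\qquad\text{where }m_{\mathbf t}=\frac1J\sum_j\delta_{(t_j,x(t_j))}. \tag{4.3}$$
By symmetry we may assume that $t_1<\dots<t_J$. Comparing the first marginals in (4.3) gives $|t_j-j/J|\le\eta/2$.

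For $0<\tau<1/J$ define $\gamma_\tau=(s_\tau,u_\tau)\in\Gamma_P$ as follows. The curve starts at the origin. In the $j$th interval of length $1/J$, it moves linearly to $(t_j,x(t_j))$ in time $\tau$ and then rests there. Then $|s_\tau(t)-t|\le\eta$ and $\|u_\tau\|\le R$, and $m_{\gamma_\tau}\to m_{\mathbf t}$ as $\tau\to0$. For small $\tau$, Proposition 3.3 gives
$$|\Phi(\gamma_\tau)-FD(x;P)|\le\varepsilon .$$

Put $\varphi=\sum_j\varphi_j$. This function is at most $\tau$ while $\gamma_\tau$ is moving. By Lemma 4.2(a) and the continuity of $H$,
$$\Phi(\gamma_\tau)=H\big(\varphi\,(X\circ s_\tau-u_\tau)\big)\longrightarrow H\Big(\sum_j\varphi_j\,(X(t_j)-x(t_j))\Big)=D_J(x(\mathbf t);P_{\mathbf t}).$$
Thus (4.3) implies $|D_J(x(\mathbf t);P_{\mathbf t})-FD(x;P)|\le\varepsilon$.

For uniformly distributed $\mathbf t$, the measure $m_{\mathbf t}$ is the empirical measure of a sample from $m_x$. Partition $[0,1]\times\{|u|\le R\}$ into finitely many cells of diameter less than $\eta/8$, and apply Chebyshev's inequality to the cell frequencies. The probability that (4.3) fails then tends to zero, uniformly over $\|x\|\le R$. This proves (4.2). □

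### 4.2. Integrated depths of order one

Put $x^-(t)=x(t/2)$ and $x^+(t)=x((1+t)/2)$. Integrals and infima of pointwise depths share the following property.

- **(DF7)** There is a function $M$ such that, for all $x$ and $X$,
$$FD(x;P_X)=M\big(FD(x^-;P_{X^-}),\,FD(x^+;P_{X^+})\big).$$

No regularity of $M$ is required. The condition is related to the associativity axiom in Kolmogorov's characterization of means [10].

**Theorem 4.3.** *A depth $FD$ on $\mathcal R$ is invariant, satisfies (DF6b) throughout $\mathcal R$ and satisfies (DF7) if and only if*
$$FD(x;P)=g\Big(\int_0^1D(x(t);P_t)\,dt\Big), \tag{4.4}$$
*where $D$ is an integrand of order one, and $g$ is a continuous, strictly increasing map into $[0,1]$, defined on an interval containing the values of $D$. In that case $FD$ satisfies (DF1B) if and only if $D$ is affine invariant.*

The proof uses the theorem of Herstein and Milnor [9] in the following form. Let $h$ be a real function on a convex set, continuous along every segment. Suppose that $h(\nu)=h(\nu')$ implies $h(\frac12\nu+\frac12\nu'')=h(\frac12\nu'+\frac12\nu'')$ for all $\nu''$. Then there is an affine function $L$ such that $h(\nu)\le h(\nu')$ if and only if $L(\nu)\le L(\nu')$.

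*Proof.* Suppose (4.4) holds. The function $g$ is bounded, monotone and continuous, hence uniformly continuous. Lemma 2.3 therefore gives invariance and (DF6b). Property (DF7) holds with $M(p,q)=g\big((g^{-1}(p)+g^{-1}(q))/2\big)$.

For the converse, consider the function $h$ of Lemma 4.2. It is continuous along segments of $\mathcal M$. After rescaling time, the two halves of the process representing $\frac12\nu+\frac12\nu''$ are constant multiples of the processes representing $\nu$ and $\nu''$. Hence
$$h(\tfrac12\nu+\tfrac12\nu'')=M(h(\nu),h(\nu'')).$$
The Herstein–Milnor theorem gives $h=g\circ L$, with $L$ affine and $g$ strictly increasing on the interval $L(\mathcal M)$. Continuity of $h$ along segments shows that $g$ is continuous, and therefore so is $g^{-1}$.

We claim that $L$ is bounded. Otherwise there are $V_n$ with $|L(\delta_{V_n})|\ge n$. By Lemma 4.2(b) we may rescale them so that $V_n\to0$ in probability. Fix $V$ with a smooth law and put $\nu_n=(1-1/n)\delta_V+n^{-1}\delta_{V_n}$.

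The processes representing $\nu_n$ converge in distribution to the one representing $\delta_V$. Hence $h(\nu_n)\to h(\delta_V)$, and so $L(\nu_n)\to L(\delta_V)$. But affinity gives $\liminf_n|L(\nu_n)-L(\delta_V)|\ge1$, a contradiction.

We may thus normalize $L$ to take values in $[0,1]$. Then $D=g^{-1}\circ D_1$ is an integrand of order one, and $D(u;Q)=L(\delta_{U-u})$ for $U\sim Q$. Since $L$ is affine,
$$D_J(x(\mathbf t);P_{\mathbf t})=g\Big(\frac1J\sum_{j=1}^JD(x(t_j);P_{t_j})\Big).$$
Let the $t_j$ be independent and uniform, and let $J\to\infty$. By (4.2), the left side converges in probability to $FD(x;P)$. By the law of large numbers, the right side converges to the right side of (4.4).

For constant curves, (4.4) reduces to $g(D(u;Q))$. Hence (DF1B) implies that $D$ is affine invariant, and the reverse implication is clear. □

## 5. Desirable properties that cannot be added

Examples 4.2, 4.11 and 4.13 of [17] show that integrated depths violate (DF1C), (DF3) and (DF4). These failures follow from the properties that integrated depths do have.

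**Theorem 5.1.** *Assume (a) or (b) of Theorem 3.4.*

*(i) If (DF4) holds at $P$, then $FD(\cdot\,;P)\equiv0$.*

*(ii) If (DF3) holds at $P$, then $FD(\cdot\,;P)$ is constant.*

*(iii) If (DF1C) holds for all increasing piecewise linear bijections, then $FD(\cdot\,;P)$ is constant.*

*Proof.* (i) Add to $x$ a spike of height $n$ supported on an interval of length $1/n$. The resulting functions $x_n$ satisfy $\|x_n\|\to\infty$, while $FD(x_n;P)\to FD(x;P)$ by Theorem 3.4(i).

(ii) We use the classical argument for the failure of local convexity in $L^p$ with $p<1$; see [4]. Given $\varepsilon$, take $\eta$ from Theorem 3.4(i). Let $\beta_1,\dots,\beta_N$ be a continuous partition of unity whose supports have measure at most $\eta$.

For any $x,y\in\mathcal C$, each function $x+N\beta_i(y-x)$ has depth at least $FD(x;P)-\varepsilon$. The average of these functions is $y$, so $FD(y;P)\ge FD(x;P)-\varepsilon$. Let $\varepsilon\to0$ and interchange $x$ and $y$.

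(iii) Fix $x,y\in\mathcal C$. For $n\ge3$, let $E_n$ consist of one interval of length $n^{-2}$ in the middle of each $[(i-1)/n,i/n]$. Choose $z_n\in\mathcal C$ equal to $y$ on $E_n$ and equal to $x$ outside a set of measure $2/n$. Then $FD(z_n;P)\to FD(x;P)$.

Let $\rho_n$ be an increasing piecewise linear bijection that fixes the points $i/n$ and satisfies $\lambda(\rho_n^{-1}(E_n))=1-1/n$. By assumption, $FD(z_n;P)=\Phi(\gamma_{z_n}\circ\rho_n)$. The curves $\gamma_{z_n}\circ\rho_n$ lie in $\Gamma_P$ and converge to $\gamma_y$ in measure, and their first coordinates converge uniformly. Proposition 3.3 gives $FD(z_n;P)\to FD(y;P)$. □

The next examples show the role of the hypotheses.

**Example 5.2.** Let $hD$ be the halfspace depth. The infimal depth $\inf_t hD(x(t);P_t)$ is invariant and satisfies (DF1C), (DF3), (DF4) and (DF7).

It also satisfies (DF6) at any $P$ whose marginals are *all* smooth. Indeed, if $P_\nu\to P$ and $t_\nu\to t$, then both $P_{\nu,t_\nu}$ and $P_{t_\nu}$ converge to $P_t$. By [17, Thm. A.3], their halfspace depths become uniformly close, and compactness of $[0,1]$ gives the claim.

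Our results therefore need weak continuity at some distribution with a non-smooth marginal, such as the Wiener measure. Integrated halfspace depth has this property at every regular distribution.

**Example 5.3.** The positive depth $\mathsf E\exp(-\|X-x\|)$ satisfies (DF1A), (DF1C), and (DF4) and (DF6) at every $P$. Scale invariance cannot be omitted from Theorem 5.1.

**Example 5.4.** Let $K=1$, and let $T$ be the proportion of time that $x$ spends between two independent copies of $X$. Then $\mathsf E\,T^2$ is an integrated depth of order two. At $x=0$ it equals $1/2$ for constant standard normal curves. It is smaller for an Ornstein–Uhlenbeck process with the same marginals. Thus integrands of order one do not suffice in Theorem 4.1.

## 6. Consistency for discretely observed curves

Weak continuity could be viewed as a robustness requirement that one may give up. At generic distributions, however, it follows from the existence of any consistent estimator based on noisy data.

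For each $n$ fix a finite grid $\mathcal T_n\subset[0,1]$ and a noise level $\sigma_n>0$. The grids may be arbitrarily fine and the noise arbitrarily small. We observe
$$X_i(t)+\sigma_n\xi_{i,t},\qquad i=1,\dots,n,\quad t\in\mathcal T_n, \tag{6.1}$$
where the curves $X_i\sim P$ and the standard normal vectors $\xi_{i,t}$ are all independent.

**Theorem 6.1.** *Let $FD$ be an invariant depth on $\mathcal R_0$. Suppose that there are estimators $\widehat{FD}_n$, based on (6.1), such that for every $P\in\mathcal R_0$,*
$$\sup_{x\in\mathcal C}|\widehat{FD}_n(x)-FD(x;P)|\to0\quad\text{in outer probability}.$$
*Then the conclusions of Theorems 3.4 and 5.1 hold for every $P$ in a dense $G_\delta$ subset of $\mathcal R_0$. In particular, if $FD(\cdot\,;P)$ is non-constant for each $P\in\mathcal R_0$, then none of (DF1C), (DF3) and (DF4) holds throughout $\mathcal R_0$.*

*Proof.* We use a Baire category argument in the spirit of Le Cam and Schwartz [12].

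Let $\alpha(Q)$ be the supremum of the $Q$-masses of hyperplanes. By tightness and the portmanteau theorem, $\alpha$ is upper semicontinuous. By Fatou's lemma, so is $P\mapsto\int_0^1\alpha(P_t)\,dt$. Its zero set $\mathcal R$ is therefore a $G_\delta$ set. The class $\mathcal R_0$ is closed in $\mathcal R$, and hence is a Polish space.

Let $\Lambda_n(P)$ be the law of the data (6.1). If $P_\nu\to P$, the densities of $\Lambda_n(P_\nu)$ converge pointwise. By Scheffé's lemma, $\Lambda_n$ is continuous in total variation.

Write $d(P,P')=\sup_x|FD(x;P)-FD(x;P')|$ and fix $\varepsilon>0$. Let $\mathcal E_N$ consist of those $P\in\mathcal R_0$ for which, for each $n\ge N$, the estimation error is at most $\varepsilon$ on a Borel set of data of probability at least $3/4$. These sets increase to $\mathcal R_0$.

If $P,P'\in\mathcal E_n$, and $\Lambda_n(P)$ and $\Lambda_n(P')$ are at total variation distance less than $1/2$, then the two sets of data intersect. Consequently,
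$$d(P,P')\le2\varepsilon. \tag{6.2}$$

By Baire's theorem, each non-empty open set contains a non-empty open set $W$ in which some $\mathcal E_N$ is dense. Shrink $W$ so that $\Lambda_N(W)$ has diameter less than $1/2$. Then (6.2) holds for all pairs from $\mathcal E_N\cap W$.

An arbitrary $P\in W$ belongs to some $\mathcal E_n$ with $n\ge N$. It satisfies (6.2) with any sufficiently close $P'\in\mathcal E_N\cap W$. Therefore $d\le6\varepsilon$ on $W\times W$.

The union of all such sets $W$ is open and dense. Intersecting these unions over $\varepsilon=1,1/2,1/3,\dots$ gives a dense $G_\delta$ set on which (DF6) holds within $\mathcal R_0$. This is assumption (a) of Theorem 3.4. □

**Remark 6.2.** Integrated halfspace depth satisfies the hypothesis of Theorem 6.1 if the mesh of $\mathcal T_n$ tends to zero and $\sigma_n^2\log|\mathcal T_n|\to0$. The empirical measure of the polygonal interpolants of (6.1) then converges weakly to $P$ in probability, and [17, Thm. 4.15] applies; compare [15]. Theorem 6.1 makes no assertion about noiseless observations.

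## Appendix A. Proof of Lemma 3.2

Let $(k_1,k_2)\colon[0,1]\to[0,1]^2$ be Hilbert's curve [21]. It is continuous and onto, runs from $(0,0)$ to $(1,0)$, and maps $\lambda$ to the planar Lebesgue measure. For $t\in[i/n,(i+1)/n]$ put
$$r(t)=\frac{i+k_1(nt-i)}{n},\qquad r^*(t)=k_2(nt-i).$$
The map $(r,r^*)$ is again continuous, onto $[0,1]^2$ and measure preserving. Also $r(0)=0$ and $|r(t)-t|\le1/n$.

Write $f=\zeta\circ r$ and $f'=\zeta'\circ r$. Let $N$ be the null set on which $r^*$ takes values in the Cantor set. Since $(r,r^*)$ is onto, each non-empty fibre of $f$, and each non-empty fibre of $f'$, meets $N$ in a set of the cardinality of the continuum.

*Part (i).* For each $z$ in the common range, choose a bijection from the fibre of $f$ over $z$ to the fibre of $f'$ over $z$. Together these define $\rho$.

*Part (ii).* The range of a continuous curve is the support of its occupation measure, so the ranges agree. Let $m$ be the common law of $f$ and $f'$ under $\lambda$. We construct an independent complement, as in Rokhlin [20].

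Let $\lambda_z$ be the conditional law of $t$ given $f(t)=z$. The variable $r^*$ is uniform and independent of $f$, so $\lambda_z$ is atomless for $m$-almost every $z$. Put $v(t)=\lambda_{f(t)}([0,t])$. Then $(f,v)$ has law $m\otimes\lambda$. It is injective on a Borel set of full measure, because the conditional quantile function recovers $t$ almost everywhere.

Define $v'$ from $f'$ in the same way, and compose $(f,v)$ with the inverse of $(f',v')$. This gives Borel sets $A,A'$ of full measure and a measure-preserving Borel bijection $\rho\colon A\to A'$ with $f=f'\circ\rho$. After removing corresponding null sets, we may assume that both $A$ and $A'$ are disjoint from $N$.

For each $z$ in the common range, the sets $\{t\notin A:f(t)=z\}$ and $\{t\notin A':f'(t)=z\}$ both have the cardinality of the continuum. Extend $\rho$ by a bijection between them. The extension maps a null set onto a null set, so the resulting bijection of $[0,1]$ is Lebesgue measurable in both directions and preserves $\lambda$. □
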